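# A SHORT CONVERGENCE PROOF FOR THE PIECEWISE-LINEAR METHOD OF FEIJOO AND MEYER

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given that the piecewise-linear approximation method of Feijoo and Meyer converges to the optimal value. The feasible set is assumed compact and convex, and the objective convex and differentiable on a hyper-rectangle containing it. By Jensen's inequality, a step of length $1/n$ in $n$ variables achieves at least $1/n$ of the decrease predicted by the approximation. A single limit argument then yields both the finiteness of the grid refinement and global convergence. Lipschitz continuity is not needed. The modified Goldstein search is also treated, for continuously differentiable objectives.

## 1. Introduction

We are concerned with the problem

$$\min\ f(\mathbf x)\qquad s.t.\ \ \mathbf x\in F, \tag{P}$$

where $F$ is a nonempty compact convex subset of $H=\{\mathbf x\in\mathbf R^n\mid \mathbf l\le\mathbf x\le\mathbf u\}$, and $f$ is *convex* and *differentiable* on $H$. The method of [Feijoo and Meyer, 84] obtains search directions from a procedure $\mathcal P$, stated in section 3, that minimizes a separable piecewise-linear approximation over $F$. Its outer iteration is the following.

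**Algorithm 1.1:**

Step 0: *Take any $\mathbf x^1\in F$ and set $j\leftarrow1$.*

Step 1: *Stop if $\mathbf x^j$ is optimal for* (P). *Otherwise obtain $\tilde{\mathbf x}^j\in F$ from $\mathcal P(\mathbf x^j)$ and put $\mathbf d^j:=\tilde{\mathbf x}^j-\mathbf x^j$.*

Step 2: *Let $\mathbf x^{j+1}$ minimize $f$ over $F\cap\{\mathbf x^j+\theta\mathbf d^j\mid\theta\ge0\}$. Increase $j$ by one and return to Step 1.*

The main theorem of Feijoo and Meyer (their theorem 3.6) asserts that $f(\mathbf x^j)$ converges to the optimal value when $f$ is also Lipschitz continuous. Its proof uses six lemmas, two auxiliary theorems, an error estimate from [Thakur, 78] and a termination result from [Kamesam and Meyer, 82]. It shows that the subproblem solutions have a closedness property, and then follows three subsequences to a limiting line search. (The work later appeared as [Feijoo and Meyer, 88]; our comparison is with the report.)

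Related convergence theorems, such as those of [Patriksson, 93], [Razaviyayn, et al, 13] and [Yang and Pesavento, 17], concern approximations that agree with $f$ to first order at the current point. A piecewise-linear interpolant generally does not. Vanishing subproblem errors are admitted in [Malitsky and Ochs, 19], which requires a uniform first-order error bound and an analysis of the Armijo search.

The proof below follows only the optimal *value* of the subproblem, and compares it directly with the decrease in $f$. It needs no closed maps and no limits of directions or line searches, and it quotes nothing beyond elementary calculus and convexity. Its two ingredients are known in other settings. The averaging inequality underlies the separable majorants of [De Pierro, 95] (see also [Hunter and Lange, 04]) and the averaged steps of parallel methods (see [Ferris and Mangasarian, 94] and the introduction of [Yang and Pesavento, 17]). Passing to the limit against a fixed comparison point is the usual argument for majorization methods, as in theorem 1 of [Razaviyayn, et al, 13]. Our contribution is to observe that together they give the whole theorem, including the termination of $\mathcal P$.

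Section 2 defines and bounds the approximations, section 3 proves the theorem, and section 4 notes a consequence for the choice of step. The Appendix treats the Goldstein search. It also settles a point about the hypotheses: Feijoo and Meyer state convexity only on $F$, but their lemma 2.1 uses it along coordinate lines in $H$. We show that convexity on $F$ alone is insufficient, and we cover the case in which only this additional coordinatewise convexity is assumed.

## 2. Separable and piecewise-linear approximations

For $\mathbf z\in F$ and $\mathbf x\in H$ put

$$s_{\mathbf z}^{(i)}(x_i):=f(\mathbf z+(x_i-z_i)\mathbf e^i)-f(\mathbf z),\qquad s_{\mathbf z}(\mathbf x):=\sum_{i=1}^n s_{\mathbf z}^{(i)}(x_i),$$

where $\mathbf e^1,\dots,\mathbf e^n$ are the coordinate vectors. Since $f$ is continuous on $H$, $s_{\mathbf z}(\mathbf x)$ is continuous in $(\mathbf z,\mathbf x)$.

Given gridsizes $\Lambda=(\lambda_1,\dots,\lambda_n)>\mathbf 0$, the $i$-th grid consists of $l_i$, $u_i$ and the points $z_i+k\lambda_i$, $k\in\mathbf Z$, between them. Let $\tilde f_i(\mathbf z,\Lambda,\cdot)$ be the piecewise-linear interpolant of $s_{\mathbf z}^{(i)}$ on this grid, and define

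$$\tilde f(\mathbf z,\Lambda,\mathbf x):=\sum_{i=1}^n\tilde f_i(\mathbf z,\Lambda,x_i),\qquad v(\mathbf z,\Lambda):=\min_{\mathbf x\in F}\tilde f(\mathbf z,\Lambda,\mathbf x).$$

We have $v(\mathbf z,\Lambda)\le\tilde f(\mathbf z,\Lambda,\mathbf z)=0$.

Finally, let $\omega(h)$ be the maximum of $|f(\mathbf x)-f(\mathbf y)|$ over $\mathbf x,\mathbf y\in H$ with $\|\mathbf x-\mathbf y\|_2\le h$, and put $E(\Lambda):=\sum_i\omega(\lambda_i)$. By uniform continuity, $E(\Lambda)\to0$ as $\Lambda\to\mathbf 0$.

**Lemma 2.1.** *For all $\mathbf z,\mathbf x\in F$,*

$$n\Big[f\Big(\mathbf z+\frac{\mathbf x-\mathbf z}{n}\Big)-f(\mathbf z)\Big]\ \le\ s_{\mathbf z}(\mathbf x)\ \le\ \tilde f(\mathbf z,\Lambda,\mathbf x)\ \le\ s_{\mathbf z}(\mathbf x)+E(\Lambda).$$

**Proof:** The point $\mathbf z+(\mathbf x-\mathbf z)/n$ is the average of the $n$ points $\mathbf z+(x_i-z_i)\mathbf e^i\in H$, so the first inequality is Jensen's. The second holds because each convex function $s_{\mathbf z}^{(i)}$ lies below its chords. For the third, $\tilde f_i(\mathbf z,\Lambda,x_i)$ is a convex combination of values of $s_{\mathbf z}^{(i)}$ at grid points within $\lambda_i$ of $x_i$, and each such value is at most $s_{\mathbf z}^{(i)}(x_i)+\omega(\lambda_i)$. ∎

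## 3. Grid refinement and convergence

Fix $\alpha\in(0,1)$. The direction-finding procedure refines the grid until the approximation predicts a decrease.

**Procedure $\mathcal P(\mathbf x^j)$:**

Step 1: *For $j=1$ take any $\Lambda^1>\mathbf 0$. For $j>1$ set $\Lambda^j\leftarrow\alpha\Lambda^{j-1}$.*

Step 2: *While $v(\mathbf x^j,\Lambda^j)=0$, set $\Lambda^j\leftarrow\alpha\Lambda^j$. Then return any minimizer $\tilde{\mathbf x}^j$ of $\tilde f(\mathbf x^j,\Lambda^j,\cdot)$ over $F$.*

When the call ends, we write $\Lambda^j$ for the final gridsizes and $v_j:=v(\mathbf x^j,\Lambda^j)$. Thus $v_j<0$ and $\Lambda^j\le\alpha^{j-1}\Lambda^1$.

The next lemma will be applied to both the inner and the outer iteration.

**Lemma 3.1.** *If $\mathbf z^k\in F$, $\Lambda^k\to\mathbf 0$ and $v(\mathbf z^k,\Lambda^k)\to0$, then every accumulation point $\mathbf z$ of $\{\mathbf z^k\}$ is optimal for* (P).

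**Proof:** For each fixed $\mathbf x\in F$, the last inequality of lemma 2.1 gives

$$v(\mathbf z^k,\Lambda^k)\le s_{\mathbf z^k}(\mathbf x)+E(\Lambda^k).$$

Passing to the limit along a subsequence with $\mathbf z^k\to\mathbf z$, we obtain $s_{\mathbf z}(\mathbf x)\ge0$. Now let $\mathbf y\in F$, and take $\mathbf x=\mathbf z+t(\mathbf y-\mathbf z)$ with $0<t\le1$. Differentiating term by term and using the convexity of $f$ on $F$,

$$0\le\lim_{t\downarrow0}\frac{s_{\mathbf z}(\mathbf z+t(\mathbf y-\mathbf z))}{t}=\nabla f(\mathbf z)\cdot(\mathbf y-\mathbf z)\le f(\mathbf y)-f(\mathbf z).\qquad ∎$$

**Theorem 3.2.** *Let $F\subseteq H$ be nonempty, compact and convex, and let $f$ be convex and differentiable on $H$. Then every call to $\mathcal P$ in algorithm 1.1 is finite. Either the algorithm stops at an optimal solution, or $f(\mathbf x^j)$ decreases strictly to the optimal value of* (P).

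**Proof:** If a call $\mathcal P(\mathbf x^j)$ starting with gridsizes $\Lambda$ never ended, we would have $v(\mathbf x^j,\alpha^k\Lambda)=0$ for all $k$. By lemma 3.1, applied to a constant sequence, $\mathbf x^j$ would be optimal, and the call would not have been made.

Suppose the algorithm does not stop. The point $\mathbf x^j+\mathbf d^j/n$ is feasible for the line search, so lemma 2.1 with $\mathbf z=\mathbf x^j$ and $\mathbf x=\tilde{\mathbf x}^j$ gives

$$n\,[f(\mathbf x^{j+1})-f(\mathbf x^j)]\le v_j<0. \tag{1}$$

Hence $f(\mathbf x^j)$ decreases strictly. Being bounded below it converges, and (1) forces $v_j\to0$. The iterates have an accumulation point in the compact set $F$, and by lemma 3.1 this point is optimal. By continuity, the limit of $f(\mathbf x^j)$ is the optimal value. ∎

## 4. Computational remarks

The line search enters the proof only through (1). Theorem 3.2 therefore remains true if Step 2 of algorithm 1.1 accepts any $\mathbf x^{j+1}\in F$ satisfying

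$$f(\mathbf x^{j+1})\le f(\mathbf x^j)+v_j/n.$$

This test requires no derivatives, and the subproblem has already supplied $v_j$. The point $\mathbf x^j+\mathbf d^j/n$ always passes it. One may thus try longer steps first and fall back on this one, or omit the search altogether.

## Appendix

We first treat the inexact search of Feijoo and Meyer. Each $s_{\mathbf z}^{(i)}$ lies above its tangent at $z_i$, so

$$\nabla f(\mathbf z)\cdot(\mathbf x-\mathbf z)\le s_{\mathbf z}(\mathbf x)\qquad(\mathbf z,\mathbf x\in F). \tag{2}$$

With the middle inequality of lemma 2.1, this gives $g_j:=\nabla f(\mathbf x^j)\cdot\mathbf d^j\le v_j<0$.

**Modified Goldstein search.** *Fix $\epsilon\in(0,\frac12)$. Let $\bar\theta_j\ge1$ be the largest feasible step along $\mathbf d^j$, and put*

$$Q_j(\theta):=\frac{f(\mathbf x^j+\theta\mathbf d^j)-f(\mathbf x^j)}{\theta g_j},\qquad 0<\theta\le\bar\theta_j.$$

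*Choose any $\theta_j$ with $\epsilon\le Q_j(\theta_j)\le1-\epsilon$, or take $\theta_j=\bar\theta_j$ if there is none. Set $\mathbf x^{j+1}=\mathbf x^j+\theta_j\mathbf d^j$.*

**Theorem A.1.** *If, in addition to the hypotheses of theorem 3.2, $\nabla f$ is continuous on $H$, then the conclusions of that theorem hold with the modified Goldstein search.*

**Proof:** The calls to $\mathcal P$ are finite as before. Suppose the algorithm does not stop. The function $Q_j$ is continuous and tends to $1$ as $\theta\downarrow0$, so if it avoids $[\epsilon,1-\epsilon]$ it stays above $1-\epsilon$. Thus $Q_j(\theta_j)\ge\epsilon$ in all cases, and

$$f(\mathbf x^{j+1})-f(\mathbf x^j)\le\epsilon\theta_jg_j<0.$$

Consequently $f(\mathbf x^j)$ converges and $\theta_jg_j\to0$. By lemma 3.1, it suffices to show that a subsequence of $\{v_j\}$ tends to $0$.

If none does, then $g_j\le v_j\le-\delta$ for some $\delta>0$ and all $j$, so $\theta_j\to0$. By the mean value theorem there is a point $\boldsymbol\xi^j$ between $\mathbf x^j$ and $\mathbf x^{j+1}$ with

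$$|Q_j(\theta_j)-1|\le\delta^{-1}\,\big|(\nabla f(\boldsymbol\xi^j)-\nabla f(\mathbf x^j))\cdot\mathbf d^j\big|.$$

The right side tends to $0$, because $\{\mathbf d^j\}$ is bounded and $\nabla f$ is uniformly continuous. But for large $j$ we have $\theta_j<1\le\bar\theta_j$, and then the search requires $Q_j(\theta_j)\le1-\epsilon$. This is a contradiction. ∎

We turn to the convexity hypothesis. To see that convexity on $F$ alone is insufficient, let $H=[-1,2]^2$, $F=\{\mathbf x\in H\mid x_1=x_2\}$ and

$$f(\mathbf x)=x_1+x_2-2(x_1-x_2)^2.$$

This function is smooth on $H$ and linear on $F$. At $\mathbf z=\mathbf 0$ we have $s_{\mathbf z}^{(i)}(t)=t-2t^2$, whose unique minimizer on $[-1,2]$ is the grid point $t=2$. For every grid, $\mathcal P$ therefore returns $(2,2)$, and the exact search returns $\mathbf 0$. Started at $\mathbf 0$, the method stays at the value $0$, although the optimal value is $-2$.

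What the proof of Feijoo and Meyer uses outside $F$ is the convexity of the functions $s_{\mathbf z}^{(i)}$. Under that hypothesis alone Jensen's inequality is unavailable, and we replace (1) by a shortened form of their limiting line search argument.

**Theorem A.2.** *Theorems 3.2 and A.1 remain true if convexity of $f$ on $H$ is replaced by convexity of $f$ on $F$ together with convexity of every $s_{\mathbf z}^{(i)}$, $\mathbf z\in F$, on $[l_i,u_i]$.*

**Proof:** The last two inequalities of lemma 2.1 still hold, as does (2). The proofs of lemma 3.1, of the finiteness of $\mathcal P$ and of theorem A.1 are therefore unchanged.

Consider an infinite run with exact searches. Since $g_j<0$, the values $f(\mathbf x^j)$ decrease strictly. Take a subsequence on which $(\mathbf x^j,\tilde{\mathbf x}^j)\to(\mathbf z,\mathbf w)$. For $t\in[0,1]$ we have $f(\mathbf z)\le f(\mathbf x^{j+1})\le f(\mathbf x^j+t\mathbf d^j)$, and in the limit $f(\mathbf z)\le f(\mathbf z+t(\mathbf w-\mathbf z))$. Hence $\nabla f(\mathbf z)\cdot(\mathbf w-\mathbf z)\ge0$, and $s_{\mathbf z}(\mathbf w)\ge0$ by (2). Along the subsequence,

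$$0>v_j\ge s_{\mathbf x^j}(\tilde{\mathbf x}^j)\longrightarrow s_{\mathbf z}(\mathbf w)\ge0,$$

so $v_j\to0$ there. By lemma 3.1, $f(\mathbf z)=\lim f(\mathbf x^j)$ is the optimal value. ∎
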